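\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\II}[1]{\mathbb{I}\left[#1\right]}
\newcommand{\pR}{\overline{R}}
\newcommand{\hist}{\mathcal{H}}
\newcommand{\ucb}{\mathrm{ucb}}
\newcommand{\uu}{\mathrm{u}}
\newcommand{\au}{\mathrm{a}}
\newcommand{\expt}{\textsc{Exp3}}

\title{A short proof of nearly optimal pseudo-regret\\ for stochastic and adversarial bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Auer and Chiang (2016) showed that one bandit algorithm can combine two guarantees. If the rewards are stochastic, then with probability $1-\delta$ it plays each suboptimal arm $O(\log(n/\delta)/\Delta_i^2)$ times. Against an adaptive adversary its pseudo-regret is $O(K\sqrt{n\log(n/\delta)})+\delta n$. We give a short and elementary proof of this theorem by means of a simpler algorithm. It adds random audits of the arms to UCB, and audits each arm with probability inversely proportional to the stake of a gambler who bets against it. The proof needs no condition on the gaps, allows several optimal arms, and improves the adversarial bound to $17\sqrt{Kn\log(4n/\delta)}$.
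\end{abstract}

\section{Introduction}

We study the multi-armed bandit problem with $K$ arms and a known number $n$ of time steps. At time~$t$ every arm $i$ carries a reward $x_i(t)\in[0,1]$. The player selects an arm $I_t$, and collects and sees $x_{I_t}(t)$ alone. The problem is {\em stochastic} if the rewards of each arm are independent draws from a fixed distribution, and {\em adversarial} if no such assumption is made. In both cases we compare the player with the best fixed arm through the pseudo-regret
\[
\pR(n)=\max_{1\le i\le K}\EE{\sum_{t=1}^n \big[x_i(t)-x_{I_t}(t)\big]} .
\]
The player is not told which kind of problem it faces.

\subsection{Previous results}

As a function of $n$, the pseudo-regret of UCB is $O(\log n)$ for stochastic bandits \citep{UCB}, and that of \expt\ is $O(\sqrt n)$ for adversarial bandits \citep{EXP3}. \citet{BS12} obtained both rates, up to logarithmic factors, with a single algorithm. Their stochastic bound is $O((\log n)^2)$.

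The main theorem of \citet[Theorem~3]{AC16} lowers this to the optimal $O(\log n)$, with high probability and for each arm separately, while the adversarial pseudo-regret is $O(\sqrt{n\log n})$. Their algorithm SAPO eliminates arms, estimates their gaps, and retests them in phases whose lengths are doubled and halved. Its analysis bounds both error rates of these tests and runs a backward induction over the phases. Later algorithms have shorter analyses, but those known to us give the logarithmic bound only in expectation (Section~\ref{s:related}).

\subsection{Summary of new results}

We prove all the guarantees of that theorem for a simpler algorithm, which has no elimination, no gap estimates and no phases.

The difficulty is that an arm which looks bad may be played only $O(\log n)$ times, so importance-weighted estimates of its rewards are very noisy. We never need these estimates to be accurate. We choose the sampling probabilities so that the importance weights are the stakes of a gambler. The importance-weighted sum is then the gambler's wealth plus an ordinary unweighted sum. The wealth is nonnegative, and this gives the adversarial bound. Its expectation is $O(n)$, whereas it grows exponentially with the number of samples of a suboptimal stochastic arm, and this gives the stochastic bound.

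\section{Definitions and statement of results}

We assume $2\le K\le n$ and use natural logarithms. Let $\hist_t$ consist of all rewards and all random choices of the player in steps $1,\ldots,t$. Given $\hist_{t-1}$, the reward vector $x(t)$ and the player's random choice at time $t$ are independent.

\subsection{Stochastic bandits}

Here all rewards are drawn independently, with $x_i(t)\sim\nu_i$. Let $\mu_i$ be the mean of $\nu_i$, let $\mu^*=\max_i\mu_i$, and let $\Delta_i=\mu^*-\mu_i$. If $T_i(n)$ counts the plays of arm $i$, then $\pR_{\mathrm{sto}}(n)=\sum_i\Delta_i\EE{T_i(n)}$.

\subsection{Adversarial bandits}

Here $x(t)$ may depend on $\hist_{t-1}$ in any way, so the adversary is {\em adaptive}. We use the textbook bound for \expt. The algorithm and its proof are recalled in Appendix~\ref{app}.

\begin{theorem}[{\citealp[Theorem~3.1]{BC12}}]\label{t:exp3}
When \expt\ is tuned for and run for $m$ steps, its pseudo-regret against any adaptive adversary is at most $\sqrt{2mK\log K}$.
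\end{theorem}

\subsection{Results}

Our algorithm, Audited UCB, is defined in Section~\ref{s:alg}.

\begin{theorem}\label{t:main}
Let $0<\delta<1$ and $L=\log(4n/\delta)$. Audited UCB has the following properties.
\begin{itemize}
\item In every stochastic bandit problem, with probability at least $1-\delta$ all arms with $\Delta_i>0$ satisfy
\[ T_i(n)\le \frac{72L}{\Delta_i^2} . \]
Consequently,
\[ \pR_{\mathrm{sto}}(n)\le \sum_{i:\Delta_i>0}\frac{72L}{\Delta_i}+\delta n . \]
\item Against every adaptive adversary,
\[ \pR_{\mathrm{ada}}(n)\le 17\sqrt{KnL} . \]
\end{itemize}
\end{theorem}

\begin{remark}
Since $L\le3\log(n/\delta)$, this gives the bounds of \citet[Theorem~3]{AC16} with $C_{\mathrm{sto}}=216$ and $C_{\mathrm{adv}}=30$. Their assumptions that $n$ is large and that $\sum_{i:\Delta_i>0}1/\Delta_i$ is not too large are not needed. The adversarial bound has no term $\delta n$, and it has $\sqrt K$ in place of $K$, an improvement that they announce without proof. We make no new claim about SAPO itself, or about the separate lower bound in their paper.
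\end{remark}

\subsection{Comparison with related work}\label{s:related}

The simplest earlier route we know to optimal pseudo-regret in both settings is Tsallis-INF \citep{ZS21}, for which \citet{LO25} and \citet{O19} give short proofs. The standard analysis assumes a unique optimal arm, as does the recent refinement of \citet{Z26}. \citet{I21} and \citet{JLL23} remove this assumption by longer arguments. Tsallis-INF has advantages over our algorithm: it does not need to know $n$, it tolerates corrupted rewards, and its adversarial bound has no logarithm. However, these analyses bound only the expectation of $\sum_i\Delta_iT_i(n)$. The high-probability part of the theorem is in fact false for Tsallis-INF, by a familiar argument about the tails of the regret \citep[cf.][]{AMS09}.

\begin{remark}
No algorithm that does not depend on $\delta$ can guarantee $T_i(n)\le C\log(n/\delta)/\Delta_i^2$ with probability $1-\delta$ for all $\delta$ and all large $n$. Take two arms, and let arm~1 always pay $1/2$. If arm~2 always pays $0$, then with probability at least $1/2$ it is played at most $m=4C\log(2n)$ times. If arm~2 is instead Bernoulli with mean $3/4$, then its first $\lfloor m\rfloor$ rewards are all $0$ with probability at least $4^{-m}$. So $T_1(n)\ge n-m$ with probability at least $4^{-m}/2$. For large $n$ this contradicts the guarantee with $\delta=4^{-m-1}$.
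\end{remark}

Our construction borrows several ideas. Running a stochastic algorithm until a test fails and then switching to an adversarial one is due to \citet{BS12}. From \citet{AC16} we take the splitting of the regret at a reference level, and the insight that negative regret against an arm can pay for sampling it rarely. Their level is a lower confidence bound. Ours is an upper confidence bound, as in the tests of \citet{WL21} for non-stationary problems.

The gambler is the universal portfolio of \citet{C91}, which \citet{OJ24} use to test the mean of a bounded variable. Lemma~\ref{l:wealth} is a standard estimate for such mixtures; compare \citet{CMS07} and \citet{KvE15}. Multiplicative updates of inverse probabilities also occur in mirror descent with the log-barrier \citep{WL18}. The step that we believe to be new is to use the stake of the mixture as the importance weight of an arm, which yields the identity in Lemma~\ref{l:identity}.

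\section{The Audited UCB algorithm}\label{s:alg}

Each play of the algorithm is either a {\em UCB play} or an {\em audit}. Each arm $i$ has two {\em accounts}: $(N_i^\uu,D_i^\uu)$ for its UCB plays and $(N_i^\au,D_i^\au)$ for its audits. In an account $(N,D)$, the number $N$ counts the plays, and $D$ is the sum of their deficits $U_t-x_i(t)$, where $U_t$ is the largest upper confidence bound at time~$t$. The confidence bounds use the UCB plays only. With $\hat\mu_i$ the average reward of the UCB plays of arm $i$ so far,
\[
\ucb_i=\min\Big\{1,\ \hat\mu_i+\sqrt{L/N_i^\uu}\Big\},\qquad\text{and }\ucb_i=1\text{ if }N_i^\uu=0 .
\]
For each arm the algorithm also keeps a polynomial $w_i(\eta)$, from which it computes
\[
W_i=\int_0^1 w_i(\eta)\,d\eta
\qquad\text{and}\qquad
B_i=\int_0^1\eta\,w_i(\eta)\,d\eta .
\]

\begin{algorithm}[ht]
\caption{Audited UCB}
\textbf{Input:} $K$, $n$ and $\delta$. Set $L=\log(4n/\delta)$.

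\smallskip
\textbf{Initialization:} All $2K$ accounts are $(0,0)$, and $w_i\equiv1$ for all arms.

\smallskip
\textbf{For} $t=1,\ldots,n$:
\begin{enumerate}
\item Let $U_t=\max_i\ucb_i$ and $p_i(t)=\dfrac{1}{K(1+B_i)}$.
\item Make one play. With probability $p_i(t)$ it is an audit of arm $i$, for $i=1,\ldots,K$. With the remaining probability it is a UCB play of an arm with $\ucb_i=U_t$.
\item Let $y_t=U_t-x_{I_t}(t)$, and add $(1,y_t)$ to the account $(N,D)$ of this play.\\
If the play is an audit, multiply $w_{I_t}(\eta)$ by $1+\eta y_t$.
\item If now $|D|>5\sqrt{NL}$, leave the loop and run \expt\ for the remaining steps.
\end{enumerate}
\end{algorithm}

Since $|y_t|\le1$, we always have $0\le w_i\le2^n$ on $[0,1]$. Thus $W_i\ge0$ and $0<p_i(t)\le1/K$, Step~2 is well defined, and all random variables below are bounded.

One may read $w_i(\eta)$ as the wealth of a gambler who starts with one unit and, at each audit of arm~$i$, stakes the fraction $\eta$ of the current wealth on the reward falling short of $U_t$. A good fraction depends on the unknown gap, so we average over $\eta$. Then $W_i$ is the wealth and $B_i$ is the stake of the average gambler.

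\section{Preliminaries for the analysis}

Let $\tau\le n$ be the last time step in which the loop is executed. The event $\{t\le\tau\}$ is determined by $\hist_{t-1}$. Unless another time is specified, the accounts, $w_i$ and $W_i$ denote their values at the end of step~$\tau$. The two lemmas of this section hold for arbitrary rewards.

\begin{lemma}\label{l:identity}
For every arm $i$,
\[
\EE{D_i^\au+W_i}=1+\frac1K\,\EE{\sum_{t=1}^{\tau}\big[U_t-x_i(t)\big]} .
\]
\end{lemma}
\begin{proof}
The quantity $D_i^\au+W_i$ starts at $1$ and changes only when arm $i$ is audited. An audit at time $t$ adds $y_t$ to $D_i^\au$ and $B_iy_t$ to $W_i$, where $B_i$ is the stake used in Step~1. Since $1+B_i=1/(Kp_i(t))$,
\[
D_i^\au+W_i=1+\frac1K\sum_{t=1}^\tau\frac{\II{\text{arm $i$ is audited at time $t$}}}{p_i(t)}\,\big[U_t-x_i(t)\big] .
\]
On $\{t\le\tau\}$, the fraction inside the sum has mean $1$ given $\hist_{t-1}$ and $x(t)$.
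\end{proof}

\begin{lemma}\label{l:wealth}
If $W_i\le e^L$, then $D_i^\au\le3\sqrt{N_i^\au L}$.
\end{lemma}
\begin{proof}
Write $(N,D)=(N_i^\au,D_i^\au)$. We may assume $D>0$, so that $\eta_0=D/(2N)\in[0,1/2]$. For $0\le\eta\le1/2$, the inequality $1+z\ge e^{z-z^2}$, valid for $z\ge-1/2$, gives
\[
w_i(\eta)\ge\exp\big(\eta D-\eta^2N\big)=\exp\Big(\frac{D^2}{4N}-N(\eta-\eta_0)^2\Big).
\]
Integrating over a subinterval of $[0,1/2]$ that has length $1/(2\sqrt N)$ and contains $\eta_0$, we get
\[
e^L\ge W_i\ge\frac{1}{2e^{1/4}\sqrt N}\exp\Big(\frac{D^2}{4N}\Big).
\]
Since $2e^{1/4}\sqrt N\le4n\le e^L$, it follows that $D^2\le8NL$.
\end{proof}

\section{Analysis for adversarial bandits}

Fix an arm $i$. We split the regret against $i$ up to time $\tau$ at the level $U_t$,
\[
\sum_{t=1}^\tau\big[x_i(t)-x_{I_t}(t)\big]
=\sum_{t=1}^\tau\big[U_t-x_{I_t}(t)\big]+\sum_{t=1}^\tau\big[x_i(t)-U_t\big] .
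\]
Before its last update, an account was either empty or had passed the test in Step~4. An update changes $D$ by at most $1\le\sqrt{NL}$. Therefore every account satisfies
\begin{equation}\label{eq:six}
|D|\le6\sqrt{NL} .
\end{equation}
The first sum on the right of the splitting is the total deficit of the $2K$ accounts, whose counts add up to $\tau\le n$. By \eqref{eq:six} and the Cauchy--Schwarz inequality,
\[
\sum_{t=1}^\tau\big[U_t-x_{I_t}(t)\big]\le6\sqrt{2KnL} .
\]
For the second sum, note that $\EE{N_i^\au}\le n/K$ because $p_i(t)\le1/K$. Lemma~\ref{l:identity}, $W_i\ge0$, \eqref{eq:six} and Jensen's inequality give
\[
\EE{\sum_{t=1}^\tau\big[x_i(t)-U_t\big]}
=K\,\EE{1-W_i-D_i^\au}
\le K+6K\sqrt{nL/K}\le7\sqrt{KnL} .
\]
By Theorem~\ref{t:exp3}, applied conditionally on $\hist_\tau$, the steps after $\tau$ contribute at most $\sqrt{2KnL}$ in expectation. Since $6\sqrt2+7+\sqrt2<17$, the adversarial part of Theorem~\ref{t:main} follows. \qed

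\section{Analysis for stochastic bandits}

We first exclude two unlikely events. The rest of the argument is deterministic.

Summing Lemma~\ref{l:identity} over the arms and using $\sum_i|D_i^\au|\le n$ gives $\EE{\sum_iW_i}\le K+2n\le3n$. By Markov's inequality, with probability at least $1-3\delta/4$,
\begin{equation}\label{eq:markov}
W_i\le4n/\delta=e^L\qquad\text{for all arms $i$.}
\end{equation}
The account of a play is chosen independently of the current rewards. Hence the successive rewards $X_1,X_2,\ldots$ of the plays in an account of arm $i$, continued by fresh draws after time $\tau$, are independent with distribution $\nu_i$. By Hoeffding's inequality (Lemma~\ref{l:hoeffding}) and a union bound, with probability at least $1-4Kne^{-2L}\ge1-\delta/4$,
\begin{equation}\label{eq:hoeffding}
\Big|\sum_{j=1}^m(X_j-\mu_i)\Big|\le\sqrt{mL}\qquad\text{for all $2K$ accounts and all $m\le n$.}
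\end{equation}

Assume \eqref{eq:markov} and \eqref{eq:hoeffding}. Then $\mu_i\le\ucb_i\le\mu_i+2\sqrt{L/m}$ whenever arm $i$ has had exactly $m\ge1$ UCB plays, and $\ucb_i=1$ before the first one. In particular $U_t\ge\mu^*$ for all $t\le\tau$. We claim that both accounts of each arm $i$ satisfy
\begin{equation}\label{eq:sandwich}
N\Delta_i-\sqrt{NL}\ \le\ D\ \le\ 5\sqrt{NL} .
\end{equation}
This is trivial for $N=0$, so let $N\ge1$. By \eqref{eq:hoeffding}, $D$ differs by at most $\sqrt{NL}$ from the sum of $U_t-\mu_i$ over the plays in the account. Each term of this sum is at least $\Delta_i$, which gives the lower bound. For an audit account, the upper bound follows from \eqref{eq:markov} and Lemma~\ref{l:wealth}. For a UCB account, $U_t=\ucb_i$ at each of its plays, so
\[
D\le1+\sum_{m=1}^{N-1}2\sqrt{L/m}+\sqrt{NL}\le5\sqrt{NL},
\]
where we used $\sum_{m=1}^{N}m^{-1/2}\le2\sqrt N-1$ and $L\ge1$. This proves \eqref{eq:sandwich}.

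By \eqref{eq:sandwich}, the test in Step~4 is not triggered at time $\tau$. Hence $\tau=n$, and \expt\ is never used. Moreover, \eqref{eq:sandwich} gives $N\Delta_i\le6\sqrt{NL}$ for both accounts of arm $i$. Thus for $\Delta_i>0$,
\[
T_i(n)=N_i^\uu+N_i^\au\le\frac{72L}{\Delta_i^2} .
\]
The two excluded events have total probability at most $\delta$, and $\sum_i\Delta_iT_i(n)\le n$ always. This gives the bound on $\pR_{\mathrm{sto}}(n)$ and completes the proof of Theorem~\ref{t:main}. \qed

\appendix

\section{Standard results}\label{app}

\begin{lemma}[\citealp{H63}]\label{l:hoeffding}
If $X_1,\ldots,X_m\in[0,1]$ are independent with mean $\mu$, then for all $z\ge0$,
\[
\mathbb{P}\Big\{\Big|\sum_{j=1}^m(X_j-\mu)\Big|\ge z\Big\}\le2e^{-2z^2/m}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:exp3}]
We follow \citet{BC12}. Let $\gamma=\sqrt{2(\log K)/(mK)}$. At time $t$, \expt\ plays arm $j$ with probability
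\[
q_j(t)=\frac{1}{Z_{t-1}}\exp\Big(-\gamma\sum_{s<t}\hat\ell_j(s)\Big),
\qquad
\hat\ell_j(s)=\frac{\II{I_s=j}\,(1-x_j(s))}{q_j(s)},
\]
where $Z_{t-1}$ is the normalizing sum and $Z_0=K$. Using $e^{-z}\le1-z+z^2/2$ for $z\ge0$, and $\log(1+z)\le z$, we have for every arm $i$
\[
-\gamma\sum_{t=1}^m\hat\ell_i(t)-\log K
\le\sum_{t=1}^m\log\frac{Z_t}{Z_{t-1}}
\le-\gamma\sum_{t=1}^m\big(1-x_{I_t}(t)\big)+\frac{\gamma^2}{2}\sum_{t=1}^m\frac{1}{q_{I_t}(t)} .
\]
Since $\mathbb{E}[\hat\ell_i(t)]=\EE{1-x_i(t)}$ and $\EE{1/q_{I_t}(t)}=K$, the pseudo-regret is at most $(\log K)/\gamma+\gamma mK/2=\sqrt{2mK\log K}$.
\end{proof}

\end{document}
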